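# Concave Values in Continuous Action Spaces: Optimal Regret and an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning in metric spaces deteriorate with the dimension of the action space. In bandit problems, concavity removes this curse. We determine how much of that survives in episodic reinforcement learning when only the optimal action-value function is assumed concave in the action. Let $d$ be the action dimension, $m$ the covering dimension of the states, $H$ the horizon and $K$ the number of episodes. We propose ConcaveZoom, a model-free algorithm with regret $C\,K^{\frac{m+1}{m+2}}$, or $C\sqrt{nK}$ with $n$ states, where $C=(dH\log K)^{O(\min\{d,H\})}$. The exponent of $K$ is optimal and does not involve $d$, and no metric on actions is needed. We then prove that $C$ must be exponential in $\min\{d,H\}$. The obstruction is present with only $2d$ states, even with a simulator. Finally, Bellman completeness makes the problem polynomial with a simulator but leaves it exponentially hard online.

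## 1 Introduction

In reinforcement learning (RL), an agent must control an unknown system while paying for its own experiments. When states and actions are continuous, this is possible only under a structural assumption. The most economical assumptions concern the optimal action-value function $Q^\star$ alone and leave the dynamics free.

Lipschitz continuity is one such assumption. Under it, optimistic Q-learning attains regret $\tilde O(H^{5/2}K^{\frac{D+1}{D+2}})$, where $D$ is the covering dimension of the state-action space (Song and Sun, 2019; Sinclair et al., 2019; Touati et al., 2020). A problem with one state variable and a hundred controls therefore has nearly linear regret. Zooming on good actions does not repair this, since even a quadratic peak in $d$ dimensions has zooming dimension $d/2$.

For $H=1$ there is a well-known remedy. If the reward is concave in the action, bandit convex optimization gives regret $\mathrm{poly}(d)\sqrt K$ up to logarithms (Agarwal et al., 2013; Bubeck et al., 2017). Concavity of $Q^\star$ in the action is equally natural for $H>1$. It holds for linear systems with convex costs, and it is built into Q-networks designed for continuous control (Gu et al., 2016; Amos et al., 2017).

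In this work we ask whether bandit convex optimization extends to RL. We obtain three answers.

1. **The rate extends.** ConcaveZoom has regret of order $K^{\frac{m+1}{m+2}}$ whatever the action dimension. For fixed $d$, its dependence on $H$ is polynomial.
2. **Polynomial complexity does not extend.** Every algorithm pays a factor exponential in $\min\{d,H\}$. For fixed $m$, this matches our upper bound up to logarithmic factors in the exponent. With $2d$ states, exponentially many simulator calls are needed to reach constant accuracy.
3. **Bellman completeness is not enough online.** Exploration remains exponentially hard with polynomially many states, even when the backup of every candidate value function is concave.

So finite-state RL and concave bandits are each polynomially learnable, but their combination is not.

## 2 Related Work

**Exploration in metric spaces.** Our starting point is ZoomRL (Touati et al., 2020), which combines the Q-learning analysis of Jin et al. (2018) with contextual zooming (Slivkins, 2014). That paper closes by asking whether the metric and the Lipschitz constant must be known. Under concavity we dispense with both for actions, although we still use them for states. Cao and Krishnamurthy (2020) replace the covering dimension by a zooming dimension, and Maran et al. (2024) exploit higher-order smoothness of Bellman backups. In these results the exponent of $K$ still grows with the action dimension.

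**Concavity in bandits and RL.** Cutting methods with noisy function values go back to Nemirovski and Yudin (1983). Agarwal et al. (2013) and Lattimore and György (2021) turn them into bandit algorithms, and Akhavan et al. (2024) add Hölder contexts. Belloni et al. (2015), Singer and Vondrák (2015) and Risteski and Li (2016) study how much evaluation error convex optimization tolerates. The last two papers hide a peak along a random direction, an idea we use. In control, convex bandit methods have been applied to parametric policy classes (Agrawal and Jia, 2019; Cassel and Koren, 2020). Concave-utility RL (Moreno et al., 2025) is a different problem, in which concavity is in the occupancy measure. We know of no earlier regret bound that exploits concavity of $Q^\star$ alone.

**Hardness under realizability.** Linear $Q^\star$ is exponentially hard (Weisz et al., 2021; Wang et al., 2021). We borrow the geometrically shrinking signal of the first paper and the leaking transitions of the second. Those constructions use exponentially many states, and they must: with $n$ states, $V^\star$ is linear in $n$ features, and the problem becomes polynomial (Du et al., 2021). Our lower bounds show that this escape is not available for concave functions.

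## 3 Problem Statement

### 3.1 Episodic Reinforcement Learning and Regret

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, and random rewards in $[0,1]$ with means $r_h$. With $V^\star_{H+1}=0$, its optimal values satisfy
$$Q^\star_h=r_h+\mathbb P_hV^\star_{h+1},\qquad V^\star_h(s)=\max_aQ^\star_h(s,a).$$
In episode $k$ the learner follows a policy $\pi_k$ from an arbitrary initial state $s_1^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(s_1^k).$$
The $k$-th term equals the conditional expectation of the sum of the gaps $V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)$ in that episode. A *simulator* returns a reward and a next state for any requested $(h,s,a)$.

### 3.2 Concave Values

The action set $\mathcal A\subset\mathbb R^d$, with $d\ge2$, is a known compact convex set with nonempty interior.

**Assumption 3.1 (Concave $Q^\star$).** For all $h$ and $s$, the function $Q_h^\star(s,\cdot)$ is continuous and concave.

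The state space either has $n$ elements or satisfies the following condition.

**Assumption 3.2 (Metric states).** For every $r\in(0,1]$, the space $\mathcal S$ is covered by $c_0r^{-m}$ balls of radius $r$. Moreover, $|Q_h^\star(s,a)-Q_h^\star(s',a)|\le L\,\mathrm{dist}(s,s')$.

Rewards and transitions are otherwise arbitrary. Throughout,
$$\ell=\min\{d,H\},\qquad \iota=\log(4dHK^2/p),$$
where $p\in(0,1)$ is the failure probability.

## 4 The ConcaveZoom Algorithm

The algorithm receives a partition of $\mathcal S$ into $n$ cells and a tolerance $b\ge0$. For finite $\mathcal S$, the cells are singletons and $b=0$. For metric $\mathcal S$, the cells have radius $r$ and $b=Lr$. In both cases, each step $h$ and cell $B$ has a continuous concave function $f_{h,B}:\mathcal A\to[0,H]$ such that
$$|Q_h^\star(s,a)-f_{h,B}(a)|\le b\qquad\text{for all } s\in B,\ a\in\mathcal A. \tag{1}$$

**Locating the peak.** Each pair $(h,B)$ repeatedly runs a subroutine $\mathrm{Locate}(\epsilon)$, given in Appendix B. It requests approximate values of $f_{h,B}$ at actions called *queries*. It returns an ellipsoid $E$ that contains a maximizer and whose *core* consists of $\epsilon$-optimal actions. The core is the copy of $E$ shrunk about its center by the factor $\varrho=1/(8d^{3/2})$. The required precision is governed by a number $\kappa=O(d^{10}\iota^2)$.

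**Nets.** The ellipsoid acts as a learned metric on actions. For $\eta<1$, take coordinates in which $E$ is the unit ball. Choose an $\eta\varrho$-net of that ball with at most $(3/(\eta\varrho))^d$ points, and let $\mathrm{Net}(E,\eta)$ consist of the points lying in $\mathcal A$. For $\eta=1$, let $\mathrm{Net}(E,1)$ contain only the center.

**Arms.** Every query and every net point becomes a fresh *arm* of $(h,B)$. An arm has a play count, initially zero, and an interval $[\underline Q,\overline Q]$, initially $[0,H]$. Its *width* is $w=\overline Q-\underline Q$. If $G$ is the current net and $\epsilon$ is the accuracy of the running search, set
$$\overline V_h(B)=\max_{a\in G}\overline Q(a)+2\eta\epsilon,\qquad \underline V_h(B)=\max_{\text{arms }a\text{ of }(h,B)}\underline Q(a).$$
For $s\in B$, put $\overline V_h(s)=\overline V_h(B)+b$ and $\underline V_h(s)=\underline V_h(B)-b$. Both are zero at step $H+1$. The learning rate is $\alpha_t=\frac{H+1}{H+t}$ and the bonus is $u_t=2\sqrt{H^3\iota/t}$.

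**Algorithm 1: ConcaveZoom**, with parameter $\eta\in(0,1]$.

*Initialization.* For each $(h,B)$, let $E$ be the minimum-volume ellipsoid containing $\mathcal A$. Set $G=\mathrm{Net}(E,\eta)$ and $\epsilon=H/2$. Start $\mathrm{Locate}(\epsilon)$ and let $q$ be its first query.

*At step $h$ of each episode, with the current state in cell $B$:*

1. Let $a^+$ maximize $\overline Q$ over $G$. Play whichever of $a^+$ and $q$ has the larger width. Observe the reward $R$ and the next state $s'$.
2. Let $t$ be the new play count of that arm, and update
$$\overline Q\leftarrow(1-\alpha_t)\overline Q+\alpha_t\big(R+\overline V_{h+1}(s')+u_t+b\big),$$
$$\underline Q\leftarrow(1-\alpha_t)\underline Q+\alpha_t\big(R+\underline V_{h+1}(s')-u_t-b\big).$$
3. If $w(q)\le\max\{\epsilon,\ \underline V_h(B)-\overline Q(q)\}/\kappa$, do the following.
   - Give the answer $\underline Q(q)$ to Locate.
   - If Locate returns $E$, set $G=\mathrm{Net}(E,\eta)$, halve $\epsilon$, and start $\mathrm{Locate}(\epsilon)$.
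   - Let $q$ be the next query.

If incorrect answers ever make a step of Locate undefined, or make it exceed its bound on rounds, the algorithm acts arbitrarily from then on.

**Comparison with ZoomRL.** ZoomRL refines balls in a given metric and needs only upper confidence bounds. Bounding a concave function from above requires extrapolation, so we need lower bounds too. Extrapolation magnifies errors, and this magnification can compound over the horizon. The net limits it to a factor $1+2\eta\kappa$ per step. Playing the wider of several plausible arms is familiar from tabular RL (Xu et al., 2021).

## 5 Main Results

**Theorem 5.1 (Upper bound).** Let Assumption 3.1 hold. Run ConcaveZoom with $\eta=1$ if $H\le d$, and with $\eta=1/(2\kappa H)$ otherwise. There is $C=(dH\iota)^{O(\ell)}$ such that the following hold with probability at least $1-p$.

(a) With $n$ states, $\mathrm{Regret}(K)\le C\sqrt{nK}$.

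(b) Under Assumption 3.2, with cells of radius $K^{-1/(m+2)}$,
$$\mathrm{Regret}(K)\le C(\sqrt{c_0}+L)\,K^{\frac{m+1}{m+2}}.$$

The next theorem shows that neither the exponent of $K$ nor the exponential nature of $C$ can be improved.

**Theorem 5.2 (Lower bound).** There are absolute constants $c,\ell_0>0$ with the following property. Let $\mathcal A$ be the Euclidean unit ball and let $\ell\ge\ell_0$. In each case below, every algorithm suffers the stated loss on some MDP satisfying Assumption 3.1.

(a) With $n\ge2d$ states and $K$ sufficiently large,
$$\mathbb E\,\mathrm{Regret}(K)\ge(1+d/\ell)^{c\ell}\sqrt{nK}.$$

(b) With $\mathcal S=[0,1]^m$ in the sup norm, $L=1$, $\ell\ge(m+2)\ell_0$ and $K$ sufficiently large,
$$\mathbb E\,\mathrm{Regret}(K)\ge(1+d/\ell)^{\frac{c\ell}{m+2}}\,K^{\frac{m+1}{m+2}}.$$

(c) With $2d$ states and at most $2^{c\ell}$ simulator calls, the returned policy is at least $1/2500$-suboptimal with probability at least $1/2$. Here the returned policy is deterministic, though it may be chosen at random.

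Since $1+d/\ell\ge2$, the minimax constant is exponential in $\ell$, up to logarithmic factors in the exponent. When $\ell_0\le H\le\sqrt d$, the constant for finite state spaces is $d^{\Theta(H)}$ up to powers of $\iota$.

**Comparison with the bandit setting.** In cases (a) and (c), the transition kernel may be revealed to the learner. If $V^\star_{h+1}$ were also known, each state would pose an ordinary concave bandit problem. The whole difficulty comes from uncertainty about that one vector, which has $2d$ entries in case (c).

### 5.1 Result for the Misspecified Case

Concavity need only hold approximately, provided that a bound on the error is known.

**Theorem 5.3.** Suppose only that (1) holds. For either choice of $\eta$, with probability at least $1-p$,
$$\mathrm{Regret}(K)\le C_\eta\big(\sqrt{nK}+bK\big).$$
Here $C_\eta=H^4(d\iota)^{O(H)}$ for $\eta=1$, and $C_\eta=H^{d/2+4}(d\iota)^{O(d)}$ for $\eta=1/(2\kappa H)$.

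Theorem 5.1 follows by taking $b=0$, or by taking $n\le c_0r^{-m}$ and $b=Lr$.

### 5.2 Results under Bellman Completeness

One might hope that hardness disappears once all relevant backups are concave.

**Definition 5.4.** Let $\mathcal S$ be finite. Let $\mathcal V_h\subset[0,H-h+1]^{\mathcal S}$ be known compact sets, with $\mathcal V_{H+1}=\{0\}$. The MDP is *concave-complete* if, for every $V\in\mathcal V_{h+1}$, the backup $r_h+\mathbb P_hV$ is continuous and concave in the action, and its maximum over actions belongs to $\mathcal V_h$.

This implies $V^\star_h\in\mathcal V_h$ and Assumption 3.1.

**Theorem 5.5 (Online hardness under completeness).** For every $H\ge2$, there are $n,d=O(H^{10})$ and sets $\mathcal V_h$ with the following property. For every $K\le e^H/(2H)$, every online algorithm has expected regret $\Omega(K/H^4)$ on some concave-complete MDP with $n$ states.

Either of two further ingredients restores polynomial complexity.

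**Proposition 5.6.** Consider a concave-complete MDP with $n$ states.

(a) With a simulator, an $\epsilon$-optimal policy can be found with probability $1-p$ from $\mathrm{poly}(n,d,H,1/\epsilon,\log(1/p))$ calls.

(b) If each $\mathcal V_h$ is closed under pointwise maximum, expected online regret $\mathrm{poly}(n,d,H,\log K)\,K^{3/4}$ is achievable.

Theorem 5.5 and part (a) give an exponential separation between online and simulator access. Part (b) applies, for example, when rewards are concave and transitions are affine in the action.

## 6 Proof Outline

This section proves Theorem 5.3 from one geometric lemma and then describes the lower bounds. The appendix contains all remaining proofs.

For a continuous concave $f:\mathcal A\to[0,H]$, write $g=\max f-f$. Call an answer $\hat f(a)$ *valid* if
$$|\hat f(a)-f(a)|\le(\epsilon+g(a))/\kappa .$$
Poor actions thus need only coarse evaluation, which keeps their regret small.

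**Lemma 6.1 (Locating the peak).** Let $\epsilon\in(0,H]$ and let $T\ge\log_2(36d^{3/2}H/\epsilon)$ be an integer. There is $\kappa=O(d^{10}T^2)$ such that, as long as all answers are valid, $\mathrm{Locate}(\epsilon)$ has the following properties.

(a) It uses $O(d^2T)$ rounds. A round makes $O(dT)$ queries, followed by random trials of $O(d)$ queries each.

(b) Each trial is *good* with conditional probability at least $1/2$, and a good trial ends its round. Whether a trial is good does not depend on the answers it receives.

(c) The returned ellipsoid contains every maximizer of $f$. Its core lies in $\mathcal A$ and satisfies $g\le\epsilon$, and its center was queried.

ConcaveZoom uses $T=\lceil\log_2(72d^{3/2}HK)\rceil$, which suffices for all $\epsilon\ge1/(2K)$. By John's theorem, the core of the initial ellipsoid lies in $\mathcal A$. It can therefore be treated as the output of a search with accuracy $H$.

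Suppose that $E$ was returned at accuracy $2\epsilon$, and let $a^\star$ be a maximizer. By concavity, $g\le2\eta\epsilon$ on the set $(1-\eta)a^\star+\eta\cdot\mathrm{core}(E)\subset\mathcal A$. In the coordinates of $E$, this set is a ball of radius $\eta\varrho$ centered inside the unit ball, so it contains a net point. Hence
$$\max_{a\in G}f(a)\ge\max f-2\eta\epsilon. \tag{2}$$

Put $\alpha_t^0=\mathbb 1\{t=0\}$ and $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. These weights sum to one. Lemma 4.1 of Jin et al. (2018) states that, for $t,i\ge1$,
$$\frac1{\sqrt t}\le\sum_{j=1}^t\frac{\alpha_t^j}{\sqrt j}\le\frac2{\sqrt t},\qquad\sum_{j=1}^t(\alpha_t^j)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H. \tag{3}$$

**Lemma 6.2 (Confidence).** With probability at least $1-p/2$, the following hold at all times.

- Every arm of $(h,B)$ satisfies $\underline Q(a)\le f_{h,B}(a)\le\overline Q(a)$.
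- Every answer is valid, and every search has $\epsilon\ge1/(2K)$.
- $\underline V_h(B)\le\max f_{h,B}\le\overline V_h(B)$, and consequently $\underline V_h(s)\le V_h^\star(s)\le\overline V_h(s)$.

*Proof.* Index the arms at step $h$ by the order of their first play. At most $K$ are played. For the $i$-th play of an arm $a$, let
$$\zeta_i=R_i+V^\star_{h+1}(s_i')-Q_h^\star(s_i,a),$$
with $\zeta_i=0$ if that play never occurs. These are martingale differences bounded by $H$. By Azuma–Hoeffding and (3),
$$\Pr\Big(\Big|\sum_{i\le t}\alpha_t^i\zeta_i\Big|>u_t\Big)\le2e^{-\iota}.$$
A union bound over $h$, the arm and $t$ costs at most $p/2$. On the remaining event we argue by induction on time.

After $t\ge1$ plays,
$$\overline Q(a)-f_{h,B}(a)=\sum_{i\le t}\alpha_t^i\Big[(\overline V_{h+1}-V^\star_{h+1})(s_i')+\big(Q_h^\star(s_i,a)-f_{h,B}(a)+b\big)+\zeta_i+u_i\Big],$$
where each $\overline V_{h+1}$ is taken at the time of the play. The first two terms are nonnegative by induction and (1). By (3), $\sum_i\alpha_t^iu_i\ge u_t$. So the whole sum is nonnegative. The argument for $\underline Q$ is symmetric.

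Correct intervals give $\underline V_h(B)-\overline Q(q)\le g(q)$, so every answer is valid.

Subtracting the two updates gives
$$w(a)=\alpha_t^0H+\sum_{i\le t}\alpha_t^i\big[(\overline V_{h+1}-\underline V_{h+1})(s_i')+2u_i+2b\big]. \tag{4}$$
In particular, every width is at least $1/K$. When a search finishes, its final center has $g\le\epsilon$, so that query was answered at width at most $\epsilon/\kappa$. Hence $\epsilon\ge1/K$, and the next search has accuracy at least $1/(2K)$.

The value bounds now follow from (2) and (1). ∎

**Lemma 6.3 (Selection).** Let $\Gamma=1+2\eta\kappa$. On the event of Lemma 6.2, if an arm $a$ of width $w$ is selected at state $s$, then
$$(\overline V_h-\underline V_h)(s)\le\Gamma w+2b,\qquad V_h^\star(s)-Q_h^\star(s,a)\le5\kappa w+2b.$$

*Proof.* The pending query $q$ either failed the test in line 3 at the last visit, or is fresh with interval $[0,H]$. In both cases,
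$$\max\{\epsilon,\ \underline V_h(B)-\overline Q(q)\}\le\kappa\,w(q)\le\kappa w .$$
It follows that
$$\overline V_h(B)-\underline Q(a^+)=w(a^+)+2\eta\epsilon\le\Gamma w.$$
This bounds both $\overline V_h(B)-\underline V_h(B)$ and $g(a^+)$. For the query,
$$g(q)\le\big(\overline V_h(B)-\underline V_h(B)\big)+\big(\underline V_h(B)-\overline Q(q)\big)+w(q)\le(\Gamma+\kappa+1)w\le5\kappa w.$$
Passing from $f_{h,B}$ to $Q_h^\star(s,\cdot)$ costs at most $2b$. ∎

### 6.1 Regret Analysis

We first count the arms. At most $HK$ rounds reach their trials. With probability at least $1-p/4$, none of them begins with $\lceil2\iota\rceil$ trials that are not good. Each $(h,B)$ starts $O(\iota)$ searches, and each search then makes $O(d^3\iota^2)$ queries. So the number of arms played at any step is at most some $N\le K$ with
$$N=O\big(n\iota\,(d^3\iota^2+G_{\max})\big),$$
where $G_{\max}$ bounds the size of a net.

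Let $W_h$ be the sum, over episodes, of the width selected at step $h$, and let $W_{H+1}=0$. Insert Lemma 6.3 into (4) and sum over episodes. There are four contributions.

- First plays contribute at most $HN\le H\sqrt{NK}$.
- Bonuses contribute at most $16\sqrt{H^3\iota NK}$, by (3) and Cauchy–Schwarz.
- Tolerances contribute at most $4bK$.
- The next-step width following the $i$-th play of an arm has total weight at most $\Gamma\sum_{t\ge i}\alpha_t^i=\Gamma(1+1/H)$.

Therefore
$$W_h\le\Gamma\Big(1+\frac1H\Big)W_{h+1}+17\sqrt{H^3\iota NK}+4bK,$$
and unrolling gives
$$W_h\le eH\,\Gamma^H\big(17\sqrt{H^3\iota NK}+4bK\big).$$

The gaps in one episode sum to at most $H^2$. By Azuma–Hoeffding and Lemma 6.3, except with a further probability $p/4$,
$$\mathrm{Regret}(K)\le5e\kappa H^2\Gamma^H\big(17\sqrt{H^3\iota NK}+4bK\big)+2bHK+H^2\sqrt{2K\iota}.$$
For $\eta=1$ we have $G_{\max}=1$ and $\Gamma\le3\kappa$. For $\eta=1/(2\kappa H)$ we have $\Gamma^H\le e$ and $G_{\max}\le(48\kappa Hd^{3/2})^d$. This proves Theorem 5.3. ∎

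### 6.2 Idea of the Lower Bounds

A concave function on the ball can hide a peak in a random direction $z$, inside a cap that any fixed action almost never hits. Concavity forces a tilt toward $z$ outside the cap, and a bandit algorithm finds the peak by measuring that tilt. The tilt, however, can be much smaller than the peak.

In an MDP, the tilt can come entirely from $V^\star_{h+1}$. We use two states per coordinate of $z$, and the sign of that coordinate decides which of the two has a peak of its own. To read the tilt at step $h$, the learner must therefore solve the same problem at step $h+1$, where the signal is smaller.

For Theorem 5.5, the signal stays nearly constant, and the probability of reaching the next step is small instead.

## 7 Conclusion

Concavity of $Q^\star$ removes the action dimension from the regret exponent. The price is a factor exponential in $\min\{d,H\}$, and this price is unavoidable even with few states. Bellman completeness removes it with a simulator, but not online.

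Two questions remain open. First, for $H\gg d$ our bounds leave a gap between $2^{\Omega(d)}$ and $H^{O(d)}$. Second, our lower bounds do not cover multistage convex programs, whose backups are jointly concave in the state and the action. We do not know whether those can be learned online in polynomially many episodes when the state has low dimension.

## A Outline

Appendix B describes Locate and proves Lemma 6.1. Appendix C constructs the hidden peak. Appendices D and E use it to prove Theorems 5.2 and 5.5. Appendix F proves Proposition 5.6. We have not optimized constants.

## B Proof of Lemma 6.1

We use two classical facts (Grötschel et al., 1988, Chapter 3).

- **John's theorem.** The minimum-volume ellipsoid containing $\mathcal A$, shrunk about its center by the factor $1/d$, lies in $\mathcal A$.
- **Shallow cuts.** If $\|x\|\le1/(2d)$ and $\xi\ne0$, then the set $\{a:\|a\|\le1,\ \langle\xi,a-x\rangle\ge0\}$ lies in an ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of the unit ball.

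Taking finite differences at a random point follows Lee et al. (2018). Set
$$\Lambda=9d^{3/2},\qquad\epsilon'=\frac{\epsilon}{4\Lambda},\qquad\delta_1=\frac1{16Td^{3/2}},$$
$$\delta_2=\frac{\delta_1}{30\Lambda\sqrt d},\qquad\delta_3=\frac{\delta_1\delta_2}{3000\,d\Lambda},\qquad\kappa=\frac{40000\,d\Lambda}{\delta_3}.$$
Then $\kappa=O(d^{10}T^2)$ and $2^T\epsilon'\ge H$.

### B.1 The subroutine

Start with the minimum-volume ellipsoid $E\supset\mathcal A$. In each round, take coordinates in which $E$ is the unit ball. For $0\le j\le T$, let $C_j$ be the $\ell_1$-ball of radius $(1+j/T)/(8d)$ about the origin.

1. If a vertex of $C_T$ lies outside $\mathcal A$, make a shallow cut through that vertex that keeps all of $\mathcal A$. End the round.
2. Query the origin and the vertices of every $C_j$. Put
$$\hat Y_j=\epsilon'+\hat f(0)-\min_{\text{vertices of }C_j}\hat f.$$
If $\hat Y_0\le3\epsilon'$, return $E$.
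3. Choose $j<T$ with $\hat Y_{j+1}\le2\hat Y_j$. Let $y$ be the vertex of $C_j$ with the smallest answer.
4. *Trial.* Draw $x$ uniformly from $y+[-\delta_2,\delta_2]^d$. Query $x$ and all the points $x\pm\delta_3e_i$. Repeat the trial until
$$\frac1{\delta_3}\sum_i\big[2\hat f(x)-\hat f(x+\delta_3e_i)-\hat f(x-\delta_3e_i)\big]\le\frac{\hat Y_j}{200}.$$
5. Put $\hat\xi_i=(\hat f(x+\delta_3e_i)-\hat f(x))/\delta_3$. Make the shallow cut $\langle\hat\xi,a-x\rangle\ge0$.

### B.2 Analysis

We show that $E$ always contains the set $\mathcal L=\{a\in\mathcal A:g(a)\le\epsilon'/10\}$. Step 1 preserves this invariant. Consider a round that passes step 1.

*Scales.* Let $Y_j=\epsilon'+f(0)-\min_{C_j}f$. The minimum is attained at a vertex, and $Y_j$ is nondecreasing in $j$. A maximizer $a^\star$ lies in the unit ball, so $-\varrho a^\star\in C_0$. Concavity along the line through $a^\star$ and the origin gives
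$$g(0)\le\big(f(0)-f(-\varrho a^\star)\big)/\varrho.$$
Since $1+1/\varrho\le\Lambda$, we obtain
$$g\le\Lambda(Y_j-\epsilon')\quad\text{on }C_j. \tag{5}$$
Answers on $C_j$ therefore have error at most $4\Lambda Y_j/\kappa\le Y_j/20$. In particular, $|\hat Y_j-Y_j|\le Y_j/10$.

If step 2 returns, then $Y_0\le4\epsilon'$. By (5), $g\le\epsilon$ on $C_0$, and $C_0$ contains the core. This proves (c), given the invariant.

Otherwise $Y_0\ge2\epsilon'$. The index in step 3 exists: if it did not, then $\hat Y_T>3\cdot2^T\epsilon'\ge3H$, whereas $\hat Y_T\le1.1(H+\epsilon')$. Write $Y=Y_j$. Then $Y_{j+1}\le2.5Y$, and
$$g(y)\ge f(0)-f(y)\ge Y-\epsilon'-Y/5\ge0.3Y.$$

*Trials.* The Euclidean ball of radius $2\delta_1$ about $y$ lies in $C_{j+1}$, where $0\le g\le3\Lambda Y$. So $f$ is Lipschitz with constant $L_0=3\Lambda Y/\delta_1$ on the ball of radius $\delta_1$ about $y$. That ball contains all trial queries. In particular,
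$$g(x)\ge g(y)-L_0\delta_2\sqrt d\ge0.2Y.$$

Define the nonnegative quantities
$$\Delta_i=\frac{2f(x)-f(x+\delta_3e_i)-f(x-\delta_3e_i)}{\delta_3}.$$
Integrate $\Delta_i$ over the $i$-th coordinate of $x$. The backward and forward difference quotients cancel, except on two intervals of length $\delta_3$, where they are bounded by $L_0$. Hence
$$\mathbb E\sum_i\Delta_i\le dL_0\delta_3/\delta_2=Y/1000.$$
Call the trial good if $\sum_i\Delta_i$ is at most twice its expectation. By Markov's inequality, this has probability at least $1/2$.

Trial answers have error at most $10\Lambda Y/\kappa=\delta_3Y/(4000d)$. So the left side of the test in step 4 is within $Y/1000$ of $\sum_i\Delta_i$. For a good trial it is at most $3Y/1000\le\hat Y_j/200$. This proves (b).

*Cuts.* Any accepted trial has $\sum_i\Delta_i\le6.5Y/1000$. Let $\xi$ be a supergradient of $f$ at $x$. Each $\xi_i$ lies between the forward and backward difference quotients, so $\|\hat\xi-\xi\|_1\le Y/100$. For $a\in\mathcal L$,
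$$\langle\hat\xi,a-x\rangle\ge f(a)-f(x)-2\|\hat\xi-\xi\|_1\ge0.2Y-0.1Y-0.02Y>0.$$
Thus $\hat\xi\neq0$ and the cut keeps $\mathcal L$. The cut is shallow because $x\in C_T$.

*Number of rounds.* By concavity, $\mathcal L$ contains a copy of $\mathcal A$ scaled by $\epsilon'/(10H)$. The initial ellipsoid has volume at most $d^d\,\mathrm{vol}(\mathcal A)$. So there are at most $20d^2\log(10dH/\epsilon')=O(d^2T)$ cuts, which proves (a). ∎

## C A Concave Function with a Hidden Peak

Work in a Euclidean space and fix $\tau\in(0,1/5]$. Let $\Pi$ be the projection onto the ball of radius $\tau$. For $\|v\|\le1$, define
$$\varphi(a)=\frac{4(\|a\|^2-\tau^2)_+}{\tau^2},\qquad F(a;v)=\langle\Pi(a),v\rangle-\varphi(a).$$

Fix a unit vector $z$. Call $a$ *ordinary* for $z$ if $\langle a,z\rangle\le\tau^2/4$. For $\|a\|\le1$, put
$$t_z(a)=\frac{(\langle a,z\rangle-\tau^2/4)_+}{2-\tau^2/4}\in[0,1/2].$$
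With $t=t_z(a)$, define $x=x(a)$ by $a=(1-t)x+2tz$. If $a$ is ordinary, then $x=a$. Otherwise $\langle x,z\rangle=\tau^2/4$. Finally, let
$$\Pi_z(a)=(1-t)\Pi(x)+2tz,\qquad\varphi_z(a)=(1-t)\varphi(x),$$
$$F_z(a;v)=\langle\Pi_z(a),v\rangle-\varphi_z(a).$$
On ordinary actions, these coincide with $\Pi$, $\varphi$ and $F$.

**Lemma C.1.** On the unit ball, the following hold.

(a) $F(\cdot;v)$ and $F_z(\cdot;v)$ are continuous and concave.

(b) $\max_aF(a;v)=\tau\|v\|$. Also $F_z(a;v)\le\langle a,v\rangle$, with equality at $a=0$ and $a=z$.

(c) $0\le\varphi,\varphi_z\le16/\tau^2$.

*Proof.* Write $\hat a=a/\|a\|$.

*Concavity of $F$ on the whole space.* Inside the $\tau$-ball, $F$ is linear. Outside it, the second derivative along a unit vector $e$ is
$$\frac{\tau}{\|a\|^2}\Big[\langle\hat a,v\rangle\big(3\langle e,\hat a\rangle^2-1\big)-2\langle e,v\rangle\langle e,\hat a\rangle\Big]-\frac8{\tau^2}\ \le\ \frac4\tau-\frac8{\tau^2}<0.$$
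On the sphere of radius $\tau$, the outer gradient minus the inner gradient is $-(\langle\hat a,v\rangle+8/\tau)\hat a$, which points inward. So along any line, the slope can only drop at a crossing. Hence $F$ is concave.

*Tangents at ordinary points.* We claim that each ordinary $x$ has an affine function $\psi_x\ge F$ with
$$\psi_x(x)=F(x;v)\qquad\text{and}\qquad\psi_x(2z)\ge2\langle v,z\rangle. \tag{6}$$
If $\|x\|\le\tau$, take $\psi_x=\langle\cdot,v\rangle$. If $\rho=\|x\|>\tau$, take the tangent plane. A direct computation gives
$$\psi_x(2z)=4+\frac{4\rho^2}{\tau^2}+\tau\langle\hat x,v\rangle+\frac{2\tau}{\rho}\langle v,z\rangle-\langle x,z\rangle\Big(\frac{16}{\tau^2}+\frac{2\tau\langle\hat x,v\rangle}{\rho^2}\Big).$$
The last bracket is positive and at most $16/\tau^2+2/\tau$. Since $x$ is ordinary,
$$\psi_x(2z)\ge4-\frac{3\tau}2+\frac{2\tau}\rho\langle v,z\rangle\ge2\langle v,z\rangle.$$

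*Concavity of $F_z$.* We exhibit an affine majorant that touches $F_z$ at any given point. Note that
$$F_z(a;v)=(1-t)F(x(a);v)+2t\langle v,z\rangle.$$
By (6), each $\psi_x$ majorizes $F_z$. If $a_0$ is ordinary, then $\psi_{a_0}$ touches at $a_0$.

If $a_0$ is not ordinary, put $x_0=x(a_0)$ and
$$\psi(a)=\psi_{x_0}(a)-\frac{\langle a,z\rangle-\tau^2/4}{2-\tau^2/4}\big(\psi_{x_0}(2z)-2\langle v,z\rangle\big).$$
On ordinary points, $\psi\ge\psi_{x_0}\ge F_z$. On the other points,
$$\psi(a)=(1-t)\psi_{x_0}(x(a))+2t\langle v,z\rangle\ge F_z(a;v),$$
with equality at $a_0$. Continuity is clear from the formulas, so (a) follows.

*Parts (b) and (c).* The maximum of $F$ is immediate, and $F_z\le\psi_0=\langle\cdot,v\rangle$. At $a=z$ we have $x=(\tau^2/4)z$, so $\Pi_z(z)=z$ and $\varphi_z(z)=0$. For (c), ordinary actions have $\|x\|\le1$, and the others have $\|x\|^2\le\tau^4/16+4$. ∎

## D Proof of Theorem 5.2

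Fix $\tau\le1/5$ and $\epsilon\le1/4$. For $h\le\ell$, set
$$\gamma_h=\frac{\epsilon\tau^2}{17}\Big(\frac{2\tau}{1-\tau}\Big)^{h-1},\qquad\sigma_h=\frac{1-\tau}2\gamma_h.$$
Then $\sigma_{h+1}=\tau\gamma_h$ and $\gamma_{h+1}\le(5\tau/2)\gamma_h\le\gamma_h/2$.

### D.1 One copy

The states are the pairs $(i,\varsigma)\in[d]\times\{\pm1\}$. Draw $z_2,\dots,z_\ell$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $z_1$ be the element with all coordinates positive. A state is *active* at step $h$ if $\varsigma$ is the sign of $z_{h,i}$. Episodes start at the active state $(1,+1)$.

At a step $h<\ell$, every state has the transition law
$$\mathbb P\big((i,\varsigma)\mid a\big)=\frac{(\varsigma\,\Pi(a)_i)_+}{\tau\sqrt d}+\frac1{2d}\Big(1-\frac{\|\Pi(a)\|_1}{\tau\sqrt d}\Big).$$
This is a probability distribution because $\|\Pi(a)\|_1\le\tau\sqrt d$. Rewards are Bernoulli. With $z=z_{h+1}$, their means are
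$$r_h=\begin{cases}\frac12-\gamma_h\varphi(a)&\text{at inactive states},\\[3pt] \frac12+\gamma_h\big(F_z(a;z)-\langle\Pi(a),z\rangle\big)&\text{at active states}.\end{cases}$$
At step $\ell$, the mean reward is $\frac12+\sigma_\ell$ at active states and $\frac12-\sigma_\ell$ at inactive states. After that step the state stays fixed and rewards are zero.

By Lemma C.1, both $F(a;z)$ and $F_z(a;z)$ lie in $[-16/\tau^2-\tau,\,1]$. So all mean rewards up to step $\ell$ are within $\epsilon$ of $1/2$. At a step $h<\ell$, active and inactive rewards agree on ordinary actions. On other actions they differ by at most $17\gamma_h/\tau^2\le\epsilon2^{1-h}$.

**Lemma D.1.** Assumption 3.1 holds. There are constants $c_h$, independent of the vectors $z_h$, such that for $h\le\ell$ the value $V_h^\star$ is $c_h+\sigma_h$ at active states and $c_h-\sigma_h$ at inactive states.

*Proof.* The claim holds at step $\ell$. Suppose it holds at step $h+1$, and write $z=z_{h+1}$. Then $V^\star_{h+1}(i,\varsigma)=c_{h+1}+\sigma_{h+1}\varsigma\sqrt d\,z_i$, so
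$$\mathbb P_hV^\star_{h+1}=c_{h+1}+\frac{\sigma_{h+1}}\tau\langle\Pi(a),z\rangle=c_{h+1}+\gamma_h\langle\Pi(a),z\rangle.$$
Hence $Q_h^\star-c_{h+1}-\frac12$ equals $\gamma_hF_z(a;z)$ at active states and $\gamma_hF(a;z)$ at inactive states. Both functions are concave. Their maxima are $\gamma_h$ and $\tau\gamma_h$, which differ by $2\sigma_h$. ∎

In particular, every first action that is ordinary for $z_2$ has gap at least $(1-\tau)\gamma_1$.

### D.2 The information bound

By Hoeffding's inequality, a fixed action fails to be ordinary for a random $z$ with probability at most $\theta_0=e^{-d\tau^4/32}$. Put
$$\theta=\theta_0+(5\tau/2)^{2(\ell-1)},$$
and assume $\theta\le1/4$.

Take $M\le K$ independent copies, and let the initial state cycle through them. Suppose that
$$K\le\frac{M}{64\,\epsilon^2\theta}. \tag{7}$$

Fix one copy, and condition on the hidden vectors of the others. Define a *reference* MDP in which this copy has inactive rewards at all steps before $\ell$, and mean reward $1/2$ at step $\ell$. In the reference MDP, the learner's actions are independent of this copy's vectors.

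For $|x|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le3x^2$. Averaged over the hidden vectors, one episode in this copy therefore contributes at most
$$3\Big(\theta_0\sum_{h\ge1}\epsilon^24^{1-h}+\sigma_\ell^2\Big)\le4\epsilon^2\theta$$
to the divergence of the reference law from the true law. The copy receives at most $2K/M$ episodes. By the chain rule and (7), the average divergence is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Consider the fraction of this copy's episodes whose first action is ordinary. Its mean is at least $3/4$ under the reference law, and hence at least $1/2$ under the true law. Summing over copies and averaging over the hidden vectors gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac12(1-\tau)\gamma_1K\ge\epsilon\tau^2K/43. \tag{8}$$
Some fixed choice of the hidden vectors attains this bound.

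### D.3 Choice of parameters

For (a) and (b), take $\tau=\frac15(\ell/d)^{1/8}$. Then $\theta_0=e^{-\sqrt{d\ell}/20000}$. Since $\log(1+x)\le\sqrt x$, for $\ell\ge2$ we have
$$\theta\le2(1+d/\ell)^{-\ell/20000}. \tag{9}$$
We also have $d\le\ell(1+d/\ell)$ and $\tau^2\ge(1+d/\ell)^{-1/4}/25$.

**(a)** Take $M=\lfloor n/(2d)\rfloor\ge n/(4d)$ and $\epsilon=\frac18\sqrt{M/(\theta K)}$. Leftover states are absorbing, with zero reward. For $K\ge M/\theta$, all the conditions hold, and (8) gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\tau^2}{688\sqrt{d\theta}}\sqrt{nK}.$$
By (9), the prefactor is at least $(1+d/\ell)^{c\ell}$ when $\ell\ge\ell_0$.

**(b)** Define $\epsilon$ by $2\epsilon=(64d\theta K)^{-1/(m+2)}$. A grid of spacing $2\epsilon$ in $[0,1]^m$ has at least $(2\epsilon)^{-m}$ points. For large $K$, we can place $M\ge(2\epsilon)^{-m}/(4d)$ copies on it, with $M\le K$ and $\epsilon\le1/4$. Then (7) holds.

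We extend the MDP to the cube as follows. Call it *neutral* behavior to give mean reward $1/2$ and move to a uniformly random state of the copies. At steps $h\le\ell$, a state at distance $x<\epsilon$ from a used grid point behaves like that point with probability $1-x/\epsilon$, and neutrally otherwise. All other states are neutral.

Values at the used grid points are unchanged. Their action values are within $\epsilon$ of the neutral action value, which is constant. So $Q^\star$ is concave in the action and $1$-Lipschitz in the state. By (8),
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\tau^2}{86}(64d\theta)^{-\frac1{m+2}}K^{\frac{m+1}{m+2}},$$
and (9) gives the claim.

**(c)** Use one copy, with $\tau=1/5$ and $\epsilon=1/4$. Then $\theta=e^{-d/20000}+4^{1-\ell}$. Each simulator call contributes at most $\theta/4$ to the average divergence. With at most $1/(2\theta)$ calls, the argument of D.2 shows that the returned first action is ordinary with probability at least $1/2$. Its gap is then at least $(1-\tau)\gamma_1=1/2125$. ∎

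## E Proof of Theorem 5.5

Set
$$q=32H,\qquad\tau=q^{-2},\qquad D=32Hq^8,\qquad\sigma=\tau^2/40,\qquad\nu=\frac{q}{q+1}.$$

**States and actions.** The states are the pairs $(i,j)\in[D]\times[q]$, together with an absorbing sink of reward $1/2$. Let $U$ be the space of $D\times q$ matrices with zero row sums, equipped with
$$\langle x,y\rangle=\frac q{(q-1)D}\sum_{i,j}x_{ij}y_{ij}.$$
The action set is the unit ball of $U$. Thus $n,d=O(H^{10})$.

A *pattern* $J\in[q]^D$ defines a unit vector $z^J\in U$ by $z^J_{ij}=\mathbb 1\{j=J_i\}-1/q$. For a uniform pattern and a fixed action $a$, the quantity $\langle a,z^J\rangle$ is a sum of $D$ independent centered terms. Their squared ranges sum to at most $4/D$. By Hoeffding's inequality,
$$\Pr(a\text{ is not ordinary for }z^J)\le e^{-D\tau^4/32}=e^{-H}. \tag{10}$$

**Transition laws.** For $x\in U$, let $N(x)=-\frac qD\sum_i\min_jx_{ij}$. This function is sublinear, and it satisfies $N(z^J)=1$ and $N(x)\le q\|x\|$. For $N(x)\le\omega\le1$, define the law $P[x,\omega]$ by
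$$P[x,\omega](i,j)=\frac{x_{ij}-\min_{j'}x_{ij'}}D+\frac{\omega-N(x)}{Dq},$$
with the remaining mass $1-\omega$ on the sink.

**The MDP.** Draw independent uniform patterns $J^2,\dots,J^H$, and let $J^1=(1,\dots,1)$. State $(i,j)$ is active at step $h$ if $j=J^h_i$. Episodes start at $(1,1)$, and rewards are deterministic. For $h<H$, write $z=z^{J^{h+1}}$ and use the following table.

| State | Reward | Next state |
|---|---|---|
| inactive | $\frac12-\sigma\varphi(a)$ | $P[\nu\Pi(a),\ \nu/q]$ |
| active | $\frac12-\sigma\varphi_z(a)-\frac{4\sigma}q t_z(a)$ | $P[\nu\Pi_z(a),\ \nu(1/q+2t_z(a))]$ |

The laws are well defined because $N(\Pi(a))\le1/q$ and $N(\Pi_z(a))\le1/q+2t_z(a)\le1/\nu$. The rewards lie in $[0,1]$ by Lemma C.1(c). The two rows agree on ordinary actions. At step $H$, the reward is $\frac12+\sigma$ at active states and $\frac12$ elsewhere.

**Completeness.** Let $c_h=(H-h+1)/2$. Let $\mathcal V_h$ consist of all functions of the form
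$$V(\text{sink})=c_h,\qquad V(i,j)=c_h+\alpha+\beta\,\mathbb 1\{j=J_i\},$$
where $J$ is any pattern, $|\alpha|\le\sigma/q$ and $|\beta|\le\sigma$. These sets do not depend on the hidden patterns. The condition of Definition 5.4 holds at step $H$, with $\alpha=0$ and $\beta=\sigma$.

Now let $h<H$ and $V\in\mathcal V_{h+1}$. Put
$$\mu=\alpha+\beta/q,\qquad v=\nu(1-1/q)(\beta/\sigma)\,z^J,$$
so that $|\mu|\le2\sigma/q$ and $\|v\|\le1$. The rows of $z^J$ sum to zero, so the mean of $V$ under $P[x,\omega]$ is
$$c_{h+1}+\mu\omega+\beta(1-1/q)\langle x,z^J\rangle.$$
The backup of $V$ is therefore $c_h$ at the sink, and
$$c_h+\frac{\nu\mu}q+\begin{cases}\sigma F(a;v)&\text{at inactive states},\\[3pt] \sigma F_z(a;v)-(4\sigma/q-2\nu\mu)\,t_z(a)&\text{at active states}.\end{cases} \tag{11}$$
The coefficient $4\sigma/q-2\nu\mu$ lies in $[0,8\sigma/q]$, and $t_z$ is convex. So (11) is concave by Lemma C.1.

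At inactive states, the maximum is $c_h+\alpha'$, where
$$\alpha'=\nu\mu/q+\sigma\tau\|v\|,\qquad|\alpha'|\le3\sigma/q^2\le\sigma/q.$$
At active states, the maximum is $c_h+\alpha'+\beta'$, where $-\sigma\tau\le\beta'\le\sigma$ by Lemma C.1(b). Thus the maximum belongs to $\mathcal V_h$, and the MDP is concave-complete.

**The gap.** Let $\beta_h$ be the coefficient $\beta$ of $V_h^\star$, so that $\beta_H=\sigma$. Evaluate (11) at $a=z$ with $V=V^\star_{h+1}$. This gives
$$\beta_h\ge\nu(1-1/q)\beta_{h+1}-4\sigma/q-\sigma\tau\ge\beta_{h+1}-7\sigma/q.$$
Hence $\beta_1\ge3\sigma/4$, and every ordinary first action has gap at least $3\sigma/4$.

**Indistinguishability.** Consider the reference MDP in which all states other than the sink are inactive. Couple the learner's runs in the two MDPs. They agree until the learner plays an action that is not ordinary for the next pattern, or reaches step $H$ outside the sink.

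The reference run is independent of the patterns. By (10), the probability that either event occurs within $K$ episodes is at most
$$K\big((H-1)e^{-H}+q^{1-H}\big)\le KHe^{-H}\le\tfrac12.$$
So with probability at least $1/2$, all $K$ first actions are ordinary. The expected regret, averaged over the patterns, is at least $3\sigma K/8=\Omega(K/H^4)$. ∎

## F Proof of Proposition 5.6

For a fixed $V\in\mathcal V_{h+1}$, averaging $R+V(s')$ estimates its concave backup without bias. By Lemma 6.1 and Hoeffding's inequality, $\mathrm{poly}(d,H)/\epsilon^2$ samples at $(h,s)$ suffice, up to logarithmic factors, for two outputs:

- an $\epsilon$-optimal action for the backup, namely the center of the returned ellipsoid;
- an estimate $y$ of the backup at that action, with error at most $\epsilon$.

Call this a *search*. We take a union bound over all searches.

**(a)** Proceed backward from $\hat V_{H+1}=0$. Given $\hat V_{h+1}\in\mathcal V_{h+1}$, run a search at each state. The maximum of the backup lies in $\mathcal V_h$ and is within $2\epsilon$ of the estimates. Choose any $\hat V_h\in\mathcal V_h$ within $2\epsilon$ of the estimates.

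Backups do not expand the sup norm, so $\|\hat V_h-V^\star_h\|_\infty\le4\epsilon H$. Each selected action then has gap at most $9\epsilon H$, and the resulting policy is $9\epsilon H^2$-optimal. Rescaling $\epsilon$ proves (a).

**(b)** Maintain upper bounds $U_h(s)\ge V_h^\star(s)$, initially equal to $H$. Let $\overline V_h$ be the largest element of $\mathcal V_h$ below $U_h$. It exists by compactness and closure under maximum, and it dominates $V_h^\star$.

Each $(h,s)$ uses its visits to run a search on the backup of $\overline V_{h+1}$, and then commits to the action found. If $y+2\epsilon\le U_h(s)-\epsilon$, set $U_h(s)=y+2\epsilon$ and restart all searches at step $h-1$. Apply these changes between episodes. They preserve $U_h\ge V_h^\star$.

There are at most $nH/\epsilon$ changes at each step. So the total number $X$ of visits spent searching is at most $\mathrm{poly}(n,d,H)/\epsilon^3$, up to logarithmic factors.

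A committed pair $(h,s)$ with action $a$ satisfies
$$\overline V_h(s)\le y+3\epsilon\le(r_h+\mathbb P_h\overline V_{h+1})(s,a)+4\epsilon.$$
At any other pair, the same inequality holds with $H$ in place of $4\epsilon$. Telescope along each episode, and take the overall failure probability to be $1/K$. The expected regret is then $O(\epsilon HK+HX+H^2)$. Choosing $\epsilon=K^{-1/4}$ proves (b). ∎
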